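# Cycle-Consistency of Camera Directions in Sparse Scenarios: How Much Is Lost in Projection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier filters for camera location estimation test whether the directions around a cycle can be closed up with positive lengths. AAB tests triangles, while 1DSfM addresses all cycles through 1D projections. Beyond triangles, these tests impose inequalities and no equations. We determine how much they nevertheless reveal on an Erdős–Rényi graph $G(n,p)$ with mean degree $d=np$.

Under uniform corruption with probability $q$ and noise level $\sigma$, a largest edge set that passes all tests, up to the noise tolerance, approximately recovers the clean edges if $1-q\gg d^{-2/3}+\sigma^2$. It fails if $1-q\ll d^{-2/3}+\sigma^2$. We do not give an efficient algorithm for finding this set. Next, directions that pass all tests and are not concentrated near planes agree, on most edges, with an actual camera configuration up to an angle $O(1/d)$. This holds even at large constant degree, and the order is optimal when $np^2\to0$. Finally, for Gaussian and similar random locations with $\log n\ll d\ll\sqrt n$, we find the exact limit shape of the undetectable corruptions of a single edge.

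## 1. Introduction

A global Structure from Motion pipeline estimates camera orientations, then the directions between pairs of cameras, and then the camera locations. Many of the directions are wrong, so they are often filtered before a location solver is applied. The usual criterion is cycle-consistency: some positive combination of the directions around a cycle should vanish.

Shi and Lerman [1] measure the failure of this criterion on triangles by the All-About-that-Base (AAB) inconsistency. They compare it with 1DSfM [2], which projects the directions onto a line and tries to order the cameras accordingly. They attribute the weaker performance of 1DSfM partly to information lost in projection. This paper asks how much is lost.

Passing every projection test is equivalent to the consistency of every cycle, of every length (Section 3.1). For rotations, consistency of all cycles implies that a global solution exists. For directions it does not, because each cycle may choose its own edge lengths. Moreover, a generic consistent cycle with at least four edges stays consistent under all small perturbations. It is therefore unclear whether cycle tests say anything precise on a graph with few triangles.

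### 1.1 Previous Works

The guarantee for the naive AAB statistic [1] requires $np^2(1-q)^2\gtrsim\log n$ and $q+\sigma\lesssim1/\sqrt{\log n}$. Cycle-Sync [3] proves that a truncated and reweighted version exactly separates clean edges from adversarial ones. In the random model it needs $np^2\gtrsim\log n$ and $q\lesssim1/\sqrt{\log n}$. TriDE [4] repairs directions with the help of keypoint evidence when $np^2(1-q)^2\gtrsim\log n$. All three need clean triangles on the edges that they treat. As noted in [3], 1DSfM comes without a guarantee.

Cycle-based inference is better understood in group synchronization [5], including for long cycles [6], since there each cycle gives an equation. The convex location solvers ShapeFit [7] and LUD [8, 9] have exact recovery guarantees, which these works establish at polynomially growing degree.

Exact criteria for realizability are also known. Directions come from locations precisely when all cycles close with one common set of positive lengths; see [10]. Compatibility of fundamental matrices on a complete graph can be checked on quadruples [11]. These criteria do not address cycles that are tested separately.

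### 1.2 Contribution of This Work

We give three answers, each with matching upper and lower bounds.

1. **Outliers.** The largest consistent set among uniformly random directions on $G(n,p)$ has order $nd^{1/3}$ edges. Hence, without noise, the largest consistent set approximately recovers the clean edges down to a clean fraction of order $d^{-2/3}$, and no further. On the complete graph this is $n^{-2/3}$, whereas the triangle condition above stops at $\sqrt{\log n/n}$. For fixed $q<1$, any $d\to\infty$ suffices.
2. **Certification.** Under a nonplanarity condition, consistent directions lie within $O(1/d)$ of the directions of actual locations on most edges. No ground truth is assumed, and the directions may be chosen after the graph. The order $1/d$ is optimal when $d$ is large and $np^2\to0$.
3. **A single edge.** For random locations and $\log n\ll d\ll\sqrt n$, the all-cycle analogue of the AAB consistency region has size of order $\log(1/np^2)/d$ and an explicit limit shape.

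These results concern the criterion behind 1DSfM, not its greedy implementation. The first reaches much sparser and more corrupted data than [1, 3, 4]. Unlike [3, 4], it gives approximate recovery and has no running time bound.

The main tool is a counting argument in which each pair of cameras reconstructs its direction from the 1D orders by bisection. It builds on the classical degree bound for acyclic orientations [12] and on Vapnik–Chervonenkis symmetrization [13, 14]. The third result uses increasing paths in Barak–Erdős graphs [15].

## 2. Setting for Cycle Tests

Unless stated otherwise, the viewing graph $G([n],E)$ is drawn from $G(n,p)$, with $d=np\ge2$. The degree $d$ may be bounded or may grow with $n$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. We write $a\ll b$ for $a/b\to0$.

A *direction field* assigns unit vectors $\gamma_{ij}=-\gamma_{ji}\in S^2$ to the edges. Locations $t_1^*,\dots,t_n^*\in\mathbb R^3$ have true directions
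$$\gamma^*_{ij}=\frac{t_i^*-t_j^*}{\|t_i^*-t_j^*\|}.$$
The angle between a direction and the zero vector is defined to be $\pi$.

In the uniform corruption model UC$(n,p,q,\sigma)$ of [1], the locations are i.i.d. $N(0,I_3)$. Each edge is independently corrupted with probability $q$, and then its direction is uniform on $S^2$. Otherwise its direction is the normalization of $\gamma_{ij}^*+\sigma\epsilon_{ij}$, with $\epsilon_{ij}$ uniform on $S^2$. We assume $0\le\sigma\le1$ and denote the corrupted and clean edges by $E_b$ and $E_g$. On $E_g$ we have $\|\gamma_{ij}-\gamma_{ij}^*\|\le2\sigma$.

A cap of Euclidean radius $r\le2$ has uniform measure $r^2/4$. For each $r\in(0,1]$ we fix an $r$-net $N_r$ of $S^2$, consisting of a maximal $r$-separated set and its antipodes. It has $O(r^{-2})$ points. For $w\ge r$, each band $\{u:|\langle u,x\rangle|\le w\}$ with $x\in S^2$ contains $O(w/r^2)$ of them.

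The letters $c,C$ denote positive constants that may change between lines. They are absolute outside Section 6.

## 3. Inconsistency of Long Cycles

### 3.1 Inconsistency and Projection Formula

For an oriented cycle $Z$, define
$$\delta(Z)=\operatorname{dist}\big(0,\operatorname{conv}\{\gamma_e:e\in Z\}\big)=\max\Big\{0,\ \max_{u\in S^2}\min_{e\in Z}\langle u,\gamma_e\rangle\Big\}.\tag{1}$$
The second equality is the separation theorem for convex sets. An edge set $F$ is *$\tau$-consistent* if $\delta(Z)\le\tau$ for every cycle in $F$. It is *consistent* if this holds with $\tau=0$. The following properties will be used throughout.

(i) Moving each direction by at most $\alpha$ changes $\delta(Z)$ by at most $\alpha$. In particular, on a triangle, $\delta$ is at most the AAB inconsistency of any side.

(ii) True directions are consistent. Thus $E_g$ is $2\sigma$-consistent.

(iii) A set $F$ is $\tau$-consistent if and only if, for each $u\in S^2$, there is a total order $\succ_u$ on $[n]$ such that
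$$ij\in F\ \text{ and }\ \langle u,\gamma_{ij}\rangle>\tau\quad\Longrightarrow\quad i\succ_u j.\tag{2}$$

Property (iii) follows from (1), because a directed graph extends to a total order exactly when it is acyclic. For $\tau=0$ it says that every ordering problem of 1DSfM has a solution without violations. The directed graph in (2) changes only across $O(|F|)$ circles, so $O(|F|^2)$ topological sorts decide whether a given set is $\tau$-consistent.

### 3.2 Planar Directions

Consistency cannot certify locations without a further hypothesis. Take four points in general position in a plane, and slightly rotate one of their six directions within that plane. Every cycle remains consistent, since the origin was in the relative interior of its two-dimensional convex hull. However, the other five directions stably determine the sixth. Hence, for some $\alpha>0$, no four locations fit all six directions within angle $\alpha$.

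Now replace each point by a group of $n/4$ cameras. Use these six directions between groups, and the true directions of any configuration inside each group. The resulting field on the complete graph is consistent. Yet any locations miss at least $n^2/16$ of its directions by angle at least $\alpha$. We exclude such examples as follows.

**Definition 3.1.** A direction field is *$(\kappa,\varepsilon)$-spread* if, for all unit vectors $h_1,\dots,h_n$, at most an $\varepsilon$ fraction of the ordered edges $(i,j)$ satisfy $|\langle h_i,\gamma_{ij}\rangle|\le\kappa$.

This plays the role of the well-distributedness condition of [1, 7], but it involves only the measurements.

## 4. Theoretical Guarantees for Outlier Removal

We first determine how many random directions can pass all cycle tests together.

**Theorem 4.1.** *Give the edges of a graph on $n$ vertices independent uniform directions.*

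*(a) For any graph with $m$ edges and any $\tau\ge0$, with probability at least $1-2^{-n}$ every $\tau$-consistent set has at most $C(m^{1/3}n^{2/3}+\tau^2m)$ edges.*

*(b) For $G(n,p)$ with $d\ge1$, w.h.p. some consistent set has at least $c\,nd^{1/3}$ edges.*

**Corollary 4.2.** *Under UC$(n,p,q,\sigma)$, let $\hat E$ be any largest $2\sigma$-consistent subset of $E$. Then w.h.p.*
$$|\hat E\,\triangle\,E_g|\le Cn(d^{1/3}+\sigma^2d).$$
*If $1-q\gg d^{-2/3}+\sigma^2$, then w.h.p. $|\hat E\triangle E_g|=o(|E_g|)$. If $1-q\ll d^{-2/3}+\sigma^2$, then w.h.p. $|\hat E\cap E_g|=o(|\hat E|)$.*

The proof of the corollary does not use the distribution of the true locations. It applies to any distinct locations, including coplanar ones.

### 4.1 Proof of Theorem 4.1 and Corollary 4.2

#### 4.1.1 Preliminaries

A *query rule* operates in rounds on a family of total orders $(\succ_u)_{u\in S^2}$. In each round, each pair $i<j$ asks at most one question of the form "is $i\succ_uj$?". The direction $u$ is a function of the pair and of its own earlier answers. The rule has *widths* $B_1,B_2,\dots$ if, for each vertex $i$, all directions that pairs containing $i$ can use in round $r$ lie in a set of size $B_r$.

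**Lemma 4.3.** *Fix a query rule and a set of at most $k$ pairs. As the orders vary, the answers received by these pairs form at most $\exp\big(\sum_r\sqrt{2nkB_r}\big)$ different patterns.*

*Proof.* Fix the answers before round $r$. Let $H_u$ be the graph of the pairs in our set that use $u$ in round $r$. Their answers orient $H_u$ acyclically. An acyclic orientation is determined by its outdegrees, because two distinct orientations with equal outdegrees differ along a directed cycle. The number of possibilities in this round is therefore at most
$$\prod_{u,i}\big(1+\deg_{H_u}(i)\big)\le\exp\Big(\sum_{u,i}\sqrt{\deg_{H_u}(i)}\Big).$$
At most $nB_r$ of these degrees are nonzero, and their sum is at most $2k$. Apply the Cauchy–Schwarz inequality and multiply over the rounds. ∎

The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 4.4.** *For $0<\eta\le1$ there is a query rule with $\sum_r\sqrt{B_r}\le C\eta^{-1/2}$ by which every pair, whether or not it is an edge, computes a vector $\Gamma_{ij}=-\Gamma_{ji}\in N_\eta$. The rule depends only on $\eta$. If the orders satisfy (2), then*
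$$\|\Gamma_{ij}-\gamma_{ij}\|\le44(\tau+\eta)\qquad\text{for all }ij\in F.\tag{3}$$

Given locations, call an oriented cycle *$\alpha$-fragile* if some $u\in S^2$ has $\langle u,\gamma_e^*\rangle>-\alpha$ on all its edges. By (1), a cycle that is not $\alpha$-fragile remains consistent when each direction moves by at most $\alpha$.

**Lemma 4.5.** *There is an absolute $c_0\in(0,1)$ with the following property. Let the locations be i.i.d. $N(0,I_3)$ and independent of $G(n,p)$, where $p$ is arbitrary. If $0<\alpha\le1$ and $\alpha np\le c_0$, then the expected number of edges that lie on $\alpha$-fragile cycles is at most $C(np)^3$.*

#### 4.1.2 The Main Part of the Proof

**Part (a).** The claim is trivial if $m<n$. Otherwise let
$$k=\lceil C_1(m^{1/3}n^{2/3}+\tau^2m)\rceil\ge n,$$
where $C_1$ is a large constant. Subsets of $\tau$-consistent sets are $\tau$-consistent, so it suffices to exclude sets of exactly $k\le m$ edges.

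Fix such a set $F$ and put $\eta=n/k$. By Lemmas 4.3 and 4.4, the restriction of $\Gamma$ to $F$ belongs to a nonrandom list of size $\exp(C\sqrt{nk/\eta})=e^{Ck}$. If $F$ is $\tau$-consistent, then (3) holds for a member of this list. Therefore
$$\Pr(F\text{ is }\tau\text{-consistent})\le\big[C(\tau^2+n^2/k^2)\big]^k.$$
There are at most $(em/k)^k$ choices of $F$. For $C_1$ large, the union bound is at most
$$\big[C(\tau^2m/k+mn^2/k^3)\big]^k\le2^{-k}.$$

**Part (b).** Draw auxiliary Gaussian locations, independently of the data, and put $\alpha=(c_0/d)^{1/3}$. Keep the edges whose directions are within $\alpha$ of the auxiliary true directions. Given the locations, each edge is kept independently with probability $\alpha^2/4$. Thus the kept graph is an Erdős–Rényi graph independent of the locations. Its degree parameter is $d'=d\alpha^2/4=cd^{1/3}$, and $\alpha d'\le c_0$.

W.h.p. this graph has at least $nd'/3$ edges. Since $d'^2=o(n)$, Lemma 4.5 and Markov's inequality show that w.h.p. only $o(nd')$ of them lie on fragile cycles. The remaining edges form a consistent set. ∎

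**The corollary.** Condition on $E_b$, which w.h.p. has at most $dn$ edges. Part (a) gives $|\hat E\setminus E_g|\le Cn(d^{1/3}+\sigma^2d)$. By (ii), $|\hat E|\ge|E_g|$, and so $|E_g\setminus\hat E|\le|\hat E\setminus E_g|$. This proves the displayed bound. In the first regime, w.h.p. $|E_g|\ge(1-q)dn/3$, which gives the first conclusion.

In the second regime $q\to1$. Part (b), applied to $E_b$, gives $|\hat E|\ge cnd^{1/3}$. The corrupted edges with $\|\gamma_{ij}-\gamma_{ij}^*\|\le2\sigma$ also form a $2\sigma$-consistent set. If $\sigma^2\ge d^{-2/3}$, there are w.h.p. at least $c\sigma^2dn$ of them. Hence $|\hat E|\ge cn(d^{1/3}+\sigma^2d)$ in either case. By Markov's inequality, $|E_g|$ is w.h.p. of smaller order. ∎

## 5. Theoretical Guarantees without a Ground Truth

We next show that cycle tests certify the existence of approximate locations.

**Theorem 5.1.** *(a) Fix $\kappa,\varepsilon\in(0,1)$. W.h.p. $G(n,p)$ has the following property, simultaneously for all $\tau\ge0$ and all $(\kappa,\varepsilon)$-spread direction fields $\gamma$. If some set of at least $(1-\varepsilon)|E|$ edges is $\tau$-consistent, then there are $t_1,\dots,t_n\in\mathbb R^3$ such that*
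$$\measuredangle(\gamma_{ij},t_i-t_j)\le\frac{C}{\kappa^{7}}\Big(\tau+\frac1{\varepsilon^4d}\Big)\tag{4}$$
*for all but $C\varepsilon|E|$ edges.*

*(b) For each $\varepsilon\in(0,1)$ there are $\kappa>0$ and $d_0$ such that the following holds if $d\ge d_0$ and $np^2\to0$. W.h.p. $G(n,p)$ carries a consistent $(\kappa,\varepsilon)$-spread field such that, for all $t_1,\dots,t_n$, at least $|E|/4$ edges have $\measuredangle(\gamma_{ij},t_i-t_j)\ge c/d$.*

For constant $d$ the expected number of cycles of any fixed length is bounded. In that regime, (4) is enforced by the inequalities on long cycles. We have not optimized the powers of $\kappa$ and $\varepsilon$.

### 5.1 Proof of Theorem 5.1(a)

The orders in (2) compare all pairs of cameras, so Lemma 4.4 approximately extends $\gamma$ to a field $\Gamma$ on the complete graph. We show that most of the new triangles are nearly consistent, and then triangulate. Section 5.1.2 reduces the theorem to two inequalities, which are proved in Sections 5.1.3 and 5.1.4.

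#### 5.1.1 Preliminaries

The following two lemmas are proved in Appendices A.3 and A.4.

**Lemma 5.2.** *Fix $\xi>0$. Let $\mathcal F$ be a finite nonrandom family of $[0,1]$-valued functions on the pairs of $[n]$. Suppose that it has at most $\exp(\xi^2dn)$ restrictions to any set of at most $dn$ pairs. Then w.h.p., for every $g\in\mathcal F$, the averages of $g$ over $E$ and over all pairs differ by at most $C\xi$.*

For a field on the complete graph and parameters $\kappa,s$, call a triangle *fat* if any two of its three directions have a cross product of norm at least $\kappa$. A fat triangle is *good* if $\delta\le4s$, and *bad* otherwise.

**Lemma 5.3.** *Let $\Gamma$ be a $(\kappa,3\varepsilon)$-spread field on the complete graph, with at most a $7\varepsilon$ fraction of bad triangles. Assume that $s\le c\kappa^6$ and $n\ge C/\varepsilon$. Then there are $t_i$ with $\|t_i\|\le4/\kappa$ such that all but a $C\varepsilon$ fraction of the pairs satisfy*
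$$t_i-t_j=\lambda_{ij}\Gamma_{ij}+O(s/\kappa^4),\qquad\lambda_{ij}\ge\kappa^2/16.$$

#### 5.1.2 The Main Part of the Proof

After halving $\kappa$, we may assume that the fields are $(2\kappa,\varepsilon)$-spread. Set
$$\eta=\frac{C_1}{\kappa\varepsilon^4d},$$
where $C_1$ is a large constant. If $\eta>1$, then (4) is trivial. We thus assume $d\ge C_1/(\kappa\varepsilon^4)$.

We will use three families of functions on pairs, all of the following form. A function is specified by orders $(\succ_u)$ and by *side information* taken from a set of size $d^{Cn}$. For fixed side information, each pair computes its value by a query rule with $\sum_r\sqrt{B_r}\le C(\kappa\eta)^{-1/2}$. Each family includes all possible orders and side information, so it depends on neither $G$ nor $\gamma$.

By Lemma 4.3, the number of restrictions of such a family to at most $dn$ pairs is bounded by
$$d^{Cn}\exp\big(Cn\sqrt{d/(\kappa\eta)}\big)\le\exp\big(CC_1^{-1/2}\varepsilon^2dn\big).$$
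Here we used $(\log d)/d\le d^{-1/2}\le C_1^{-1/2}\varepsilon^2$. For $C_1$ large, Lemma 5.2 shows that w.h.p. every function $g$ in the three families satisfies
$$\Big|\operatorname*{avg}_{E}g-\operatorname*{avg}_{\text{all pairs}}g\Big|\le\varepsilon.\tag{5}$$
We fix a graph with this property. The rest of the proof is deterministic.

Let $F$ be the given $\tau$-consistent set. Choose orders as in (2), and let $\Gamma$ be the field of Lemma 4.4. Let $s$ be the least integer power of $2$ with $s\ge45(\tau+\eta)$. We may assume $s\le c\kappa^6$, since otherwise (4) is trivial. Then $1/d\le s\le1$, so $s$ has at most $d$ possible values and can be included in side information.

We prove below that, for all unit vectors $h_1,\dots,h_n$,
$$\operatorname*{avg}_{i\ne j}\mathbf 1\{|\langle h_i,\Gamma_{ij}\rangle|\le\kappa\}\le3\varepsilon,\tag{6}$$
and that
$$\#\{\text{bad triangles of }\Gamma\}\le7\varepsilon\binom n3.\tag{7}$$

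Given these inequalities, Lemma 5.3 provides locations $t_i$. Round them to the grid $\eta\mathbb Z^3$. Since $\eta\le s$, all but a $C\varepsilon$ fraction of the pairs satisfy
$$\measuredangle(\Gamma_{ij},t_i-t_j)\le C_2s/\kappa^6\tag{8}$$
for an absolute constant $C_2$.

Our first family consists of the indicators that (8) fails. Its side information is $s$ and the rounded locations, which have at most $(C/(\kappa\eta))^{3n}\le d^{Cn}$ possible values. By (5), inequality (8) holds on all but $C\varepsilon|E|$ edges. Discarding $E\setminus F$ and applying (3) gives (4).

#### 5.1.3 Proof of Inequality (6)

Round each $h_i$ to $h_i'\in N_\eta$, and use these vectors as side information. Our second family consists of the functions
$$g(ij)=\tfrac12\mathbf 1\{|\langle h'_i,\Gamma_{ij}\rangle|\le\kappa+\eta\}+\tfrac12\mathbf 1\{|\langle h'_j,\Gamma_{ij}\rangle|\le\kappa+\eta\}.$$
The left side of (6) is at most the average of $g$ over all pairs.

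For $ij\in F$, the inequality $|\langle h'_i,\Gamma_{ij}\rangle|\le\kappa+\eta$ and (3) imply $|\langle h'_i,\gamma_{ij}\rangle|\le\kappa+s\le2\kappa$. Since $\gamma$ is spread and $|E\setminus F|\le\varepsilon|E|$, the average of $g$ over $E$ is at most $2\varepsilon$. Now apply (5).

#### 5.1.4 Proof of Inequality (7)

**Step 1: A projection that exposes a bad triangle.** Orient a bad triangle cyclically, by increasing index, and let $v_1,v_2,v_3$ be its directions. Let $\delta w$, with $w\in S^2$, be the point of their convex hull nearest to the origin. We claim that
$$\delta\le\langle w,v_l\rangle\le2\delta/\kappa,\qquad l=1,2,3.$$
The lower bound is the nearest point property. The upper bound is trivial if $\delta\ge\kappa/2$. Each side of the hull has distance $\|v_l+v_{l'}\|/2\ge\kappa/2$ from the origin. So if $\delta<\kappa/2$, the nearest point is in the relative interior, and all three inner products equal $\delta$.

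Let $r$ be the integer power of $2$ in $(\delta/4,\delta/2]$. Round $w$ to $u\in N_r$, breaking ties by a fixed rule. Since $\delta>4s$,
$$s<r\le\langle u,v_l\rangle\le9r/\kappa,\qquad l=1,2,3.\tag{9}$$
We call $u$ the *witness* of the triangle.

The order $\succ_u$ is transitive. Hence some oriented side $(i,j)$ of the triangle has $j\succ_ui$, although $\langle u,\Gamma_{ij}\rangle>s$. We say that each such side is *blamed* by the third vertex. No edge of $F$ is ever blamed, because (3) would give $\langle u,\gamma_{ij}\rangle>\tau$, contradicting (2).

**Step 2: Few pairs are blamed by a given vertex.** Fix $k$. As side information take $k$, $s$ and the vectors $x_i=\Gamma_{ik}\in N_\eta$ for $i\ne k$. There are at most $d^{Cn}$ possibilities.

A pair $ij$ not containing $k$ first computes $\Gamma_{ij}$ by Lemma 4.4. Using $x_i$ and $x_j$, it then knows whether the triangle $ijk$ is bad, and if so it knows the witness $u$. One more question, in direction $u$, decides whether $ij$ is blamed by $k$. Pairs containing $k$ output zero.

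By (9), every direction used in this last round by a pair containing $i$ lies in
$$\bigcup_{r\in2^{\mathbb Z}\cap[\eta,1]}\{u\in N_r:|\langle u,x_i\rangle|\le9r/\kappa\}.$$
This set has at most $\sum_rC/(\kappa r)\le C/(\kappa\eta)$ elements. The indicators of being blamed by $k$ therefore belong to a family of the required form, which is our third.

These indicators vanish on $F$. By (5), each $k$ blames at most $2\varepsilon\binom n2$ pairs. Every bad triangle has a blamed side, so there are at most $2\varepsilon n\binom n2$ bad triangles. This gives (7) for $n\ge14$. ∎

### 5.2 Proof of Theorem 5.1(b)

Draw Gaussian locations and put $\alpha=c_0/d$. Call an edge *free* if it lies on no $\alpha$-fragile cycle. Since $d^3/(dn)=np^2\to0$, Lemma 4.5 shows that w.h.p. there are $m=(1-o(1))|E|$ free edges.

For each free edge $i<j$, fix a unit vector $e_{ij}\perp\gamma^*_{ij}$ and set
$$\gamma_{ij}=\cos\alpha\,\gamma^*_{ij}+\chi_{ij}\sin\alpha\,e_{ij},\qquad\chi_{ij}\in\{\pm1\}.$$
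Keep the true directions on the other edges. This field is consistent for every choice of the signs.

As $t$ ranges over $\mathbb R^{3n}$, the signs of $\langle e_{ij},t_i-t_j\rangle$, with zero counted as negative, form at most $(em/3n)^{3n}$ patterns. This is Sauer's bound for halfspaces. A random $\chi$ agrees with a given pattern in more than $2m/3$ places with probability at most $e^{-m/18}$. For $d_0$ large, some $\chi$ therefore disagrees with every pattern on at least $m/3\ge|E|/4$ edges. On such an edge $\chi_{ij}\langle e_{ij},t_i-t_j\rangle\le0$, which forces $\measuredangle(\gamma_{ij},t_i-t_j)\ge\alpha$.

It remains to check that $\gamma$ is spread. Choose $R$ with $\Pr(\|t_1^*\|>R)\le\varepsilon/4$. From any point of norm at most $R$, the direction to a Gaussian point has density at most some $C_R$ with respect to the uniform measure. Choose $\kappa$ with $3\kappa C_R\le\varepsilon/4$.

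Apply Hoeffding's inequality for each camera and each vector of $N_\kappa$. W.h.p., for all $(h_i)\in N_\kappa^n$, at most an $\varepsilon/2+o(1)$ fraction of the ordered pairs satisfy $|\langle h_i,\gamma_{ij}^*\rangle|\le3\kappa$. Condition on the locations and apply Lemma 5.2 to the corresponding $|N_\kappa|^n$ functions. For $d_0$ large, the same fraction among ordered edges is at most $\varepsilon$. Rounding arbitrary vectors $h_i$ to $N_\kappa$ and using $\alpha\le\kappa$ shows that $\gamma$ is $(\kappa,\varepsilon)$-spread. ∎

## 6. The Consistency Region of a Single Edge

The AAB inconsistency is the distance from a direction to the arc allowed by one triangle. We now describe the region allowed by all cycles, in the regime where a typical edge lies in no triangle.

Place cameras $1$ and $2$ at fixed distinct points $x,y$, and let $b=x-y$. Draw the other locations independently of each other and of the graph from a continuous positive density $f$. We assume $f(z)\le Ae^{-\|z\|^2/A}$ for some $A$. Add the edge $12$ if it is absent, and give all other edges their true directions. Define
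$$W=\Big\{w\in b^\perp:\ \text{the field with }\gamma_{12}=\frac{b+w}{\|b+w\|}\text{ is consistent}\Big\}.$$
For a unit vector $v\perp b$, let $\rho(v)$ be the integral of $f$ over the plane through $x$ and $y$ with normal $v$. Let
$$K=\{w\in b^\perp:\ \rho(v)\langle v,w\rangle\le1\text{ for all unit }v\perp b\}.$$
The function $\rho$ is continuous, positive and even, so $K$ is a symmetric convex body in $b^\perp$.

**Theorem 6.1.** *Assume $\log n\ll d\ll\sqrt n$, and set $L=\log(1/(np^2))$. For each fixed $\varepsilon\in(0,1)$, w.h.p.*
$$(1-\varepsilon)\frac LdK\ \subseteq\ W\ \subseteq\ (1+\varepsilon)\frac LdK.$$

For the Gaussian locations of [1],
$$K=\big\{w\in b^\perp:\ \langle v,w\rangle\le\sqrt{2\pi}\,e^{\langle v,x\rangle^2/2}\text{ for all unit }v\perp b\big\}.$$
This is a disc of radius $\sqrt{2\pi}$ when the line through the two cameras contains the origin. In general $K$ is the polar of the star body with radial function $\rho$. That star body is the analogue of Lutwak's intersection body [16] for the marginal of $f$ on $b^\perp$.

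### 6.1 Proof of Theorem 6.1

#### 6.1.1 Preliminaries

In this proof, constants may depend on all fixed parameters. Put $\theta=L/d$. Then $L\to\infty$, $\theta\to0$, and
$$np\theta=L,\qquad p/\theta=e^{-L}/L.\tag{10}$$

Call $u\in S^2$ *active* if there is a path from $1$ to $2$, with at least two edges, along which $\langle u,t_k^*\rangle$ strictly decreases. By (1),
$$W=\{w\in b^\perp:\ \langle u,b+w\rangle\ge0\text{ for all active }u\}.\tag{11}$$
In particular, $W$ is convex. The interior cameras of such a path lie in the slab
$$S(u)=\{z:\langle u,y\rangle<\langle u,z\rangle<\langle u,x\rangle\}.$$
The *mass* of a set is its probability under $f$. The following estimate is proved in Appendix A.5.

**Lemma 6.2.** *Join each pair in $\{0,\dots,m+1\}$ independently with probability $p\le1/8$. An increasing path from $0$ to $m+1$ with at least two edges exists with probability at least $\min\{p(1+p)^m/2,\,1/16\}-p$.*

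#### 6.1.2 Proof of the First Inclusion

Suppose that $w\in(1-\varepsilon)\theta K$ is not in $W$. By (11), some active $u$ satisfies $0<\langle u,b\rangle<-\langle u,w\rangle$. If $v$ is the normalized projection of $u$ onto $b^\perp$, then
$$0<\langle u,b\rangle\le(1-\varepsilon)\theta/\rho(v).$$
Let $U$ be the set of all unit vectors satisfying this inequality. It lies within $O(\theta)$ of the circle $S^2\cap b^\perp$. By continuity of the plane integrals of $f$, the mass of $S(u)$ is at most $(1-\varepsilon+o(1))\theta$, uniformly over $u\in U$.

For a small fixed $\xi>0$, cover $U$ by $O(1/\theta)$ caps of radius $\xi\theta$ with centers in $U$. Suppose that $u$ is in the cap centered at $u'$ and that $z\in S(u)\setminus S(u')$. Then $|\langle u',z-z_0\rangle|\le\xi\theta\|z-z_0\|$ for $z_0=x$ or $z_0=y$. The direction from $z_0$ to a random camera has bounded density, so these points have mass at most $C\xi\theta$, with $C$ independent of $\xi$. For $\xi$ small, the union of the slabs of one cap thus has mass at most $(1-\varepsilon/2)\theta$.

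A set of $\ell$ points has at most $\ell^4$ strict orders by projection, since these correspond to cells of an arrangement of at most $\binom\ell2$ great circles. Each order gives a path from $1$ to $2$ with probability $p^{\ell+1}$. By (10), the probability that $U$ contains an active direction is at most
$$\frac C\theta\sum_{\ell\ge1}\frac{((1-\varepsilon/2)n\theta)^\ell}{\ell!}\,\ell^4p^{\ell+1}\le C\frac p\theta L^4e^{(1-\varepsilon/2)L}=CL^3e^{-\varepsilon L/2}\to0.$$

#### 6.1.3 Proof of the Second Inclusion

We first fix $w\in b^\perp\setminus K$ and show that w.h.p. $\theta w\notin W$. Choose a unit vector $v_0\perp b$ and a number $\beta$ with
$$1/\rho(v_0)<\beta<-\langle v_0,w\rangle.$$
Let $D_r$ consist of the points within distance $1/r$ of $y$ and at distance at least $r$ from the line through $x$ and $y$. Define $\rho_r$ like $\rho$, with $f\mathbf 1_{D_r}$ in place of $f$. There are $r>0$ and an arc $J\subset S^2\cap b^\perp$ around $v_0$, of length at most $\pi/2$, such that
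$$\beta\rho_r(v)>1+2r,\qquad\beta+\langle v,w\rangle<-r\qquad\text{for all }v\in J.$$

Tilt $v\in J$ toward $b$ to obtain a unit vector $u_v$ with $\langle u_v,b\rangle=\beta\theta$. For large $n$ we have $\langle u_v,b+\theta w\rangle<0$. By (11), it suffices to find one active $u_v$.

The region $S(u_v)\cap D_r$ has mass $(\beta\rho_r(v)+o(1))\theta\ge(1+r)\theta$, uniformly in $v$. Each of its points $z$ satisfies $|\langle v,z-y\rangle|\le C\theta$, and the projection of $z-y$ onto $b^\perp$ has length at least $r$. Thus $z$ determines $v\in J$ up to $O(\theta)$. We can therefore select $M=\Theta(1/\theta)$ vectors $v$ whose regions are disjoint.

Since $n\theta=L/p\ge\sqrt n$, the Chernoff bound shows that w.h.p. each region contains at least $m=\lceil(1+r/2)L/p\rceil$ cameras. Condition on such locations. Paths through different regions use disjoint sets of pairs, so their existence events are independent. Almost surely there are no ties in the projections.

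For large $n$ we have $(1+p)^m\ge e^{(1+r/3)L}$. By Lemma 6.2, each region makes its direction active with probability at least
$$P=c\min\{pe^{(1+r/3)L},1\}.$$
By (10),
$$MP\ge c\min\{e^{rL/3}/L,\ 1/\theta\}\to\infty.$$
Hence w.h.p. some $u_v$ is active, and $\theta w\notin W$.

Finally, the first inclusion gives $K/2\subseteq W/\theta$ w.h.p. Suppose that $W/\theta$ also contains a point outside $(1+\varepsilon)K$. By convexity it contains a point $z$ on the boundary of $(1+\varepsilon)K$. It then contains
$$\lambda z+(1-\lambda)K/2,\qquad\lambda=\frac{1+\varepsilon/2}{1+\varepsilon}.$$
This is a neighborhood of fixed size around a boundary point of $(1+\varepsilon/2)K$. It therefore meets a fixed finite net of that boundary. We have shown that w.h.p. no point of this net lies in $W/\theta$. ∎

## 7. Conclusion

The 1D projections, taken together, contain exactly the information in all cycle tests. On random viewing graphs this information has three scales. Without noise, the largest consistent set identifies the clean edges down to a clean fraction of order $d^{-2/3}$. Consistency certifies most edges of a spread field to accuracy $O(1/d)$, and no better when $np^2\to0$. For $\log n\ll d\ll\sqrt n$, a single corruption of a random configuration becomes detectable at the boundary of an explicit body of size $\log(1/np^2)/d$.

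Several questions remain. We do not know whether a nearly largest consistent set can be found efficiently throughout the range of Corollary 4.2. Theorem 5.1 needs a consistent set that contains most edges, so it does not certify a heavily pruned graph. It would also be useful to treat viewing graphs whose edges depend on the distances between cameras.

## References

[1] Y. Shi and G. Lerman. Estimation of camera locations in highly corrupted scenarios: All about that base, no shape trouble. CVPR, 2018.

[2] K. Wilson and N. Snavely. Robust global translations with 1DSfM. ECCV, 2014.

[3] S. Li, Y. Shi and G. Lerman. Cycle-Sync: Robust global camera pose estimation through enhanced cycle-consistent synchronization. arXiv:2511.02329, 2025.

[4] F. Chen, Y. Wang and Y. Shi. TriDE: Triangle-consistent translation directions for global camera pose estimation. arXiv:2605.06889, 2026.

[5] G. Lerman and Y. Shi. Robust group synchronization via cycle-edge message passing. Found. Comput. Math., 2022.

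[6] S. Li, Y. Shi and G. Lerman. Efficient detection of long consistent cycles and its application to distributed synchronization. CVPR, 2024.

[7] P. Hand, C. Lee and V. Voroninski. ShapeFit: Exact location recovery from corrupted pairwise directions. Comm. Pure Appl. Math., 2018.

[8] O. Özyeşil and A. Singer. Robust camera location estimation by convex programming. CVPR, 2015.

[9] G. Lerman, Y. Shi and T. Zhang. Exact camera location recovery by least unsquared deviations. SIAM J. Imaging Sci., 2018.

[10] F. Arrigoni and A. Fusiello. Bearing-based network localizability: A unifying view. IEEE TPAMI, 2019.

[11] M. Bråtelund and F. Rydell. Compatibility of fundamental matrices for complete viewing graphs. ICCV, 2023.

[12] R. L. Graham, A. C. Yao and F. F. Yao. Information bounds are weak in the shortest distance problem. J. ACM, 1980.

[13] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.

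[14] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[15] S. Foss, T. Konstantopoulos, B. Mallein and S. Ramassamy. Last passage percolation and limit theorems in Barak–Erdős directed random graphs and related models. arXiv:2312.02884, 2023.

[16] E. Lutwak. Intersection bodies and dual mixed volumes. Adv. Math., 1988.

[17] K. Simon, D. Crippa and F. Collenberg. On the distribution of the transitive closure in a random acyclic digraph. ESA, 1993.

## A. Appendix

### A.1 Proof of Lemma 4.4

The pair $i<j$ records an answer as $\chi(u)=1$ if $i\succ_uj$, and as $\chi(u)=-1$ otherwise. For each $(a,b)\in\{(1,2),(2,3),(3,1)\}$ it considers the half circle
$$u(\varphi)=\cos\varphi\,e_a+\sin\varphi\,e_b,\qquad0\le\varphi\le\pi.$$
It asks at $\varphi=0$ and, without asking, records the opposite sign at $\varphi=\pi$. It then bisects repeatedly, always keeping an interval whose endpoints have opposite signs, until the length is at most $\eta$. The $r$-th bisection has $2^{r-1}$ possible directions, so $\sum_r\sqrt{B_r}\le C\eta^{-1/2}$.

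Let $\Gamma_{ij}\in N_\eta$ maximize the minimum of $\chi(u)\langle u,\Gamma_{ij}\rangle$ over the recorded directions, breaking ties by a fixed rule. Set $\Gamma_{ji}=-\Gamma_{ij}$.

Suppose that $ij\in F$, and write $\gamma=\gamma_{ij}$, $\Gamma=\Gamma_{ij}$ and $\zeta=\tau+\eta$. By (2), $\chi(u)\langle u,\gamma\rangle\ge-\tau$ for every recorded $u$. Comparison with a net point near $\gamma$ gives $\chi(u)\langle u,\Gamma\rangle\ge-\zeta$.

The endpoints of each final interval are within $\eta$ of each other and have opposite signs. At either endpoint, therefore, $|\langle u,\gamma\rangle|$ and $|\langle u,\Gamma\rangle|$ are at most $2\zeta$. The component of $\gamma\times\Gamma$ normal to that coordinate plane is then at most $4\zeta$ in absolute value. Hence $\|\gamma\times\Gamma\|\le7\zeta$, and $\Gamma$ is within $10\zeta$ of $\gamma$ or of $-\gamma$.

If $\zeta\ge1/22$, then (3) is trivial. Otherwise choose $a$ with $|\langle e_a,\gamma\rangle|>1/2$. Then $\chi(e_a)\langle e_a,\gamma\rangle>1/2$. If $\Gamma$ were within $10\zeta$ of $-\gamma$, we would have
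$$\chi(e_a)\langle e_a,\Gamma\rangle<-1/2+10\zeta<-\zeta,$$
a contradiction. ∎

### A.2 Proof of Lemma 4.5

Consider a cycle with locations $t_1,\dots,t_\ell$, indexed cyclically. If it is $\alpha$-fragile, then some $u\in N_\alpha$ satisfies
$$\Delta_r:=\langle u,t_r-t_{r+1}\rangle\ge-2\alpha(\|t_r\|+\|t_{r+1}\|)\qquad\text{for all }r.$$
The $\Delta_r$ sum to zero, so $\sum_r|\Delta_r|\le8\alpha\sum_r\|t_r\|$. For fixed $u$, this event has probability at most
$$\mathbb E\exp\Big(8\sum_{r=1}^{\ell}\|t_r\|-\frac1\alpha\sum_{r=1}^{\ell-1}|\Delta_r|\Big).$$
The Gaussian density multiplied by $e^{8\|t\|}$ has uniformly bounded plane integrals. Consequently
$$\sup_{h\in\mathbb R}\mathbb E\exp\big(8\|t\|-|\langle u,t\rangle-h|/\alpha\big)\le C\alpha.$$
Integrating out $t_\ell,t_{\ell-1},\dots,t_1$ in this order bounds the probability by $C(C\alpha)^{\ell-1}$. After a union bound over $N_\alpha$, the cycle is fragile with probability at most $C^\ell\alpha^{\ell-3}$.

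The expected number of edges on fragile cycles is thus at most
$$\sum_{\ell\ge3}(np)^\ell C^\ell\alpha^{\ell-3}.$$
For $c_0$ small this geometric series is $O((np)^3)$. ∎

### A.3 Proof of Lemma 5.2

This is the standard argument of [13], and the inequalities used can be found in [14]. Let
$$X=\max_{g\in\mathcal F}\Big|\sum_e(\mathbf 1\{e\in E\}-p)g(e)\Big|.$$
With independent uniform signs $\chi_e$, symmetrization gives
$$\mathbb EX\le2\,\mathbb E\max_{g\in\mathcal F}\Big|\sum_{e\in E}\chi_eg(e)\Big|.$$
Given $E$ with $|E|\le dn$, the maximal inequality for sub-Gaussian variables bounds the expected maximum by $\sqrt{2dn(\xi^2dn+\log2)}$. The event $|E|>dn$ has probability at most $e^{-cdn}$. Thus $\mathbb EX\le C\xi dn$ for large $n$.

Changing one edge changes $X$ by at most $1$, so the Efron–Stein inequality gives $\operatorname{Var}X\le p\binom n2$. By Chebyshev's inequality, w.h.p. $X\le C\xi dn$ and $|E|=(1+o(1))p\binom n2$. Dividing by $|E|$ proves the claim. ∎

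### A.4 Proof of Lemma 5.3

We use a quantitative form of the classical Desargues-type argument, in which two planes determine a line.

A good triangle with directions $v_1,v_2,v_3$ has convex coefficients $\mu_l$ with $\|\sum_l\mu_lv_l\|\le4s$. All of them are at least $\kappa/4$. Indeed, say $\mu_1\ge1/3$. Taking the cross product with $v_3$ gives $\mu_2\ge\kappa/3-4s\ge\kappa/4$, and $\mu_3$ is treated in the same way.

Choose distinct $a,b,i,j$ uniformly at random. Given $a$, apply the spread condition with $h_i\perp\Gamma_{ia}$. It shows that $\|\Gamma_{ia}\times\Gamma_{ib}\|\ge\kappa$ except with probability $C\varepsilon$. By symmetry and the bound on bad triangles, all four triangles on $a,b,i,j$ are good except with probability $C\varepsilon$.

Given $a,b$, apply the spread condition again with $h_i\perp\Gamma_{ia},\Gamma_{ib}$. Except with probability $C\varepsilon$, we also have
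$$|\det(\Gamma_{ij},\Gamma_{ia},\Gamma_{ib})|\ge\kappa^2.\tag{12}$$
Fix $a,b$ for which these conclusions hold for all but a $C\varepsilon$ fraction of the pairs $ij$.

Set $t_b=0$ and $t_a=\Gamma_{ab}$. If the triangle $iab$ is good, then
$$\alpha_i\Gamma_{ia}+\Gamma_{ab}-\beta_i\Gamma_{ib}=O(s/\kappa)$$
for some $\alpha_i,\beta_i\in[\kappa/4,4/\kappa]$. Put $t_i=\beta_i\Gamma_{ib}$, so that $t_i-t_a=\alpha_i\Gamma_{ia}+O(s/\kappa)$. Place all remaining cameras at the origin.

Now consider a nonexceptional pair $ij$. The triangle $ija$ gives
$$\mu_1\Gamma_{ij}+\mu_2\Gamma_{ja}-\mu_3\Gamma_{ia}=O(s),\qquad\mu_l\in[\kappa/4,1].$$
Use this to eliminate $\Gamma_{ja}$ from $t_i-t_j=\alpha_i\Gamma_{ia}-\alpha_j\Gamma_{ja}+O(s/\kappa)$. We obtain
$$t_i-t_j=\lambda\Gamma_{ij}+\nu\Gamma_{ia}+O(s/\kappa^2),\qquad\lambda=\alpha_j\mu_1/\mu_2\ge\kappa^2/16.$$
The triangle $ijb$ similarly gives
$$t_i-t_j=\lambda'\Gamma_{ij}+\nu'\Gamma_{ib}+O(s/\kappa^2).$$
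Subtract the two expressions and take the inner product with $\Gamma_{ij}\times\Gamma_{ib}$. By (12), $|\nu|=O(s/\kappa^4)$, as required. ∎

### A.5 Proof of Lemma 6.2

We follow the number of reachable vertices, as in [17]. Let $D_k$ count the vertices in $\{0,\dots,k\}$ that are reachable from $0$ by increasing paths, including $0$ itself. Then $D_0=1$. Given the past, $D_{k+1}-D_k$ is a Bernoulli variable with mean
$$g(D_k)=1-(1-p)^{D_k}\in[pD_k-p^2D_k^2/2,\ pD_k].$$
The upper bound gives
$$\mathbb E\,D_{k+1}(D_{k+1}+1)\le(1+2p)\,\mathbb E\,D_k(D_k+1),$$
and so $\mathbb ED_k^2\le2(1+p)^{2k}$. The lower bound then gives
$$\mathbb ED_{k+1}\ge(1+p)\mathbb ED_k-p^2(1+p)^{2k}.$$
Put $Y=p(1+p)^m$. Dividing by $(1+p)^{k+1}$ and summing yields $\mathbb ED_m\ge(1+p)^m(1-Y)$. Hence the vertex $m+1$ is reachable with probability
$$\mathbb Eg(D_m)\ge Y-2Y^2.$$

If $Y\le1/4$, this is at least $Y/2$. If $Y>1/4$, discard interior vertices until $Y\in[1/8,1/4]$, which gives probability at least $1/16$. Excluding the direct edge from $0$ to $m+1$ costs at most $p$. ∎
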